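# On $f$-Divergence Domain Adaptation with a Vanishing Penalty: Optimal Label Rates without Learning the Source

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-domain discrepancy ($f$-DD) of Wang and Mao (2024) bounds the target error in unsupervised domain adaptation by the source error, an ideal joint error, and a penalty that does not decrease with the sample size. We show that in classification the same discrepancy supports a penalty that vanishes with the number $n$ of source labels. Suppose a convex class of probabilistic hypotheses has $f$-DD at most $\rho$. We estimate the target errors of all classifiers in any class of VC dimension $d$, up to an approximation error plus a term $\Psi_\phi(\rho,d/n)$. This term is of order $\sqrt{(1+\rho)d/n}$ for $\chi^2$, and it tends to zero for every superlinear divergence. The rate has no logarithmic loss and is minimax optimal up to a universal constant. The size of the hypothesis class affects only the amount of unlabeled data, so the result applies even when the source task cannot be learned. Nonconvex classes pay for the logarithm of their number of convex pieces. The main tool is a new branching inequality for VC classes.

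## 1 Introduction

A classifier is rarely deployed on the distribution it was trained on. In *unsupervised domain adaptation* (UDA), labels come from a source distribution $\mu$, while performance is measured on a target distribution $\nu$ of which only inputs are seen. The standard theory compares the two domains through disagreements between hypotheses [2, 3, 4], and Acuna et al. [5] brought $f$-divergences into this comparison.

Wang and Mao [1] refined that approach with the $f$-domain discrepancy $\mathrm D^{h,\mathcal H}_\phi$. Their main result [1, Theorem 4.1] is

$$
R_\nu(h)\le R_\mu(h)+\inf_{t>0}\frac{\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)+K_\mu(t)}{t}+\lambda^*. \tag{1}
$$

Here $K_\mu$ is a generalized cumulant function and $\lambda^*$ is the ideal joint error. When $\phi''$ is monotone, they bound the middle term by $(2\mathrm D^{h,\mathcal H}_\phi/\phi''(1))^{1/2}$.

Three issues remain. First, the discrepancy acts as a bias, which no number of labels reduces. The recent bound of Stavropoulos [8] removes the source error term but keeps an additive discrepancy. Second, localization [1, 6] and transfer exponents [7] can shrink this bias, but they do so by learning the source task. Their label requirement therefore grows with the capacity of $\mathcal H$. Third, the general finite-sample form of (1) converges at a fourth-root rate, with constants that depend on an unknown optimal scale [1, Theorem D.1]. No matching lower bound accompanies it.

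We address these issues by separating the class $\mathcal H$ that models the labels from the class $\mathcal G$ of classifiers to be deployed. Take binary labels, a convex $\mathcal H$ with $f$-DD at most $\rho$, and enough unlabeled data. For any $\gamma\in(0,1]$ we obtain, at any fixed confidence level,

$$
R_\nu(\hat g)\le\inf_{g\in\mathcal G}R_\nu(g)+2(1+\gamma)\lambda^*_\rho+O_\gamma\!\left(\Psi_\phi\!\Big(\rho,\frac{\mathrm{VC}(\mathcal G)}{n}\Big)\right). \tag{2}
$$

The term $\lambda^*_\rho$ is zero when one member of $\mathcal H$ gives the label probabilities in both domains, however noisy the labels are. The paper proceeds as follows.

- Section 3 places (1) in a family of population bounds indexed by a radius $\rho$. The additive penalty disappears exactly when $\rho$ reaches the $f$-DD.
- Section 4 constructs a data-dependent upper bound on the target error. It competes with the best hypothesis in $\mathcal H$ without identifying that hypothesis (Theorem 4.1).
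- Section 5 proves our main result, which removes the logarithmic factor and gives (2) (Theorem 5.1). Known results on linear functionals over convex sets [10, 11, 12] treat one classifier at a time, and a union bound over $\mathcal G$ loses this factor.
- Section 6 shows that the rate in (2) is optimal for every $\phi$, $\rho$, $n$ and VC dimension. It also shows that convexity cannot simply be dropped.

## 2 Preliminaries

**Notations and UDA Setup.** The label set $\mathcal Y$ is finite, and the loss $\ell$ is a metric on $\mathcal Y$ bounded by $1$. A *classifier* maps $\mathcal X$ to $\mathcal Y$. A *hypothesis* maps $\mathcal X$ to distributions on $\mathcal Y$, so classifiers are special hypotheses.

For $s\in\mathbb R^{\mathcal Y}$, let $\|s\|$ be its Lipschitz seminorm with respect to $\ell$. For $z\in\mathbb R^{\mathcal Y}$ with zero sum, let $|z|=\sup_{\|s\|\le1}\langle s,z\rangle$. We extend the loss to distributions by $\ell(p,p')=|p-p'|$. Then $\ell(p,p')\le\mathrm{TV}(p,p')$ and $\ell(y,p)=\mathbb E_{Y\sim p}\,\ell(y,Y)$. For binary zero-one loss, $\ell(p,p')=|p(1)-p'(1)|$. We write $\ell(h,h')$ for the function $x\mapsto\ell(h(x),h'(x))$.

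Let $\eta_\mu$ and $\eta_\nu$ be the conditional label distributions in the two domains. They may differ. A classifier has target error $R_\nu(g)=\mathbb E_\nu\ell(g,\eta_\nu)$, and $R_\mu$ is defined likewise.

The learner receives $n$ labeled source examples, $(k-1)n$ further source inputs, and a target sample $\mathcal T$ of $m$ inputs, all independent. The setting of [1] is $k=1$. Let $\hat\mu$ be the empirical distribution of all $M=kn$ source inputs, and let $\hat\nu$ be that of $\mathcal T$. Throughout, $\delta\in(0,1/2]$, and $C$ denotes a universal constant that may change between occurrences. We make the usual measurability assumptions.

**Background on $f$-divergence.** Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, finite on $(0,\infty)$, and zero exactly at $1$. The KL, $\chi^2$, Jeffreys, Hellinger and total variation generators have this form after adding a multiple of $x-1$. With $\phi^*$ the convex conjugate, put

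$$I_\mu(v)=\inf_{\alpha\in\mathbb R}\{\mathbb E_\mu\phi^*(v+\alpha)-\alpha\}.$$

**Definition 2.1 ($f$-DD [1]).** For a hypothesis $h$,

$$
\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)=\sup_{h'\in\mathcal H,\ t\ge0}\big\{t\,\mathbb E_\nu\ell(h,h')-I_\mu(t\ell(h,h'))\big\}.
$$

We take $t\ge0$, as in the localized definition of [1]. Allowing $t\in\mathbb R$ only increases the discrepancy, so our upper bounds also hold for that version. The function in (1) is

$$K_\mu(t)=\sup_{h'\in\mathcal H}\{I_\mu(t\ell(h,h'))-t\,\mathbb E_\mu\ell(h,h')\}.$$

## 3 Warm-Up: Target Error Bounds with a Radius

For a bounded function $v\ge0$, a distribution $P$ and $\rho\ge0$, consider the distributionally robust mean [15]

$$
\|v\|_{\rho,P}=\sup\big\{\mathbb E_P[qv]:\ q\ge0,\ \mathbb E_Pq=1,\ \mathbb E_P\phi(q)\le\rho\big\}.
$$

It is monotone and sublinear in $v$, and $\|v\|_{0,P}=\mathbb E_Pv$.

**Definition 3.1.** The *residual discrepancy* and the *joint approximation error* at radius $\rho$ are

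$$
\Delta_\rho(h)=\sup_{h'\in\mathcal H}\big(\mathbb E_\nu\ell(h,h')-\|\ell(h,h')\|_{\rho,\mu}\big)_+,
\qquad
\lambda_\rho(h)=\|\ell(h,\eta_\mu)\|_{\rho,\mu}+\mathbb E_\nu\ell(h,\eta_\nu).
$$

Set $\lambda_\rho^*=\inf_{h\in\mathcal H}\lambda_\rho(h)$ and $\Delta_\rho(\mathcal A)=\sup_{h\in\mathcal A}\Delta_\rho(h)$. We write $\hat\Delta_\rho$ when $(\hat\mu,\hat\nu)$ replaces $(\mu,\nu)$.

**Lemma 3.1.** *We have $\Delta_\rho(h)=0$ if and only if $\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)\le\rho$. For every $\rho$, $\Delta_\rho(h)$ is at most the middle term of (1).*

**Theorem 3.1.** *For every classifier $h$ and every $\rho\ge0$,*

$$
\begin{aligned}
R_\nu(h)&\le\sup_{h'\in\mathcal H}\big\{\mathbb E_\nu\ell(h,h')-\|\ell(h',\eta_\mu)\|_{\rho,\mu}\big\}+\lambda^*_\rho\\
&\le\|\ell(h,\eta_\mu)\|_{\rho,\mu}+\Delta_\rho(h)+\lambda^*_\rho .
\end{aligned}
$$

**Remark 3.1.** Let $\mathcal H$ consist of classifiers and let $\rho=0$. The second line then implies (1), and it implies [1, Theorem 5.1] when $\mathcal H$ is a Rashomon set. The first line becomes the shift multiaccuracy bound of [8]. At $\rho=\mathrm D_\phi^{h,\mathcal H}$, the additive penalty is gone.

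**Remark 3.2 (Regarding $\lambda^*_\rho$).** The term $\lambda_\rho^*$ grows with $\rho$, and some growth is unavoidable. Suppose a point has source mass $p$, target mass $a\gg p$, source label $0$, and an unknown target label. If $\mathcal H$ is unrestricted and the labels agree elsewhere, then $\lambda_0^*\le p$. Yet every learner has worst-case expected excess error at least $a/2$.

Theorem 3.1 is elementary. The difficulty is statistical: a good $h\in\mathcal H$ may be impossible to find from $n$ labels.

## 4 New $f$-DD Theory with a Vanishing Penalty

The following function will replace the penalty in (1).

**Definition 4.1.** For $\rho\ge0$ and $\varepsilon>0$, let $\Psi_\phi(\rho,\varepsilon)=\sup\mathbb E[qu]$. The supremum is over all pairs of random variables satisfying

$$q\ge0,\quad \mathbb Eq=1,\quad \mathbb E\phi(q)\le\rho,\qquad 0\le u\le1,\quad\mathbb Eu^2\le\varepsilon .$$

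**Proposition 4.1.** *If $\phi(x)/x\to\infty$, then $\Psi_\phi(\rho,\varepsilon)\to0$ as $\varepsilon\to0$, for every finite $\rho$. For $\varepsilon\le1/2$, up to universal constants,*

$$
\Psi_{\rm KL}(\rho,\varepsilon)\asymp\min\Big\{1,\ \sqrt\varepsilon+\frac{\rho}{\log(e+\rho/\varepsilon)}\Big\}.
$$

*For $\phi(x)=|x-1|^\alpha$ with $1\le\alpha\le2$ and $\varepsilon\le1/2$,*

$$
\Psi_\phi(\rho,\varepsilon)\asymp\min\big\{1,\ \sqrt\varepsilon+\rho^{1/\alpha}\varepsilon^{1-1/\alpha}\big\}.
$$

We measure the sizes of the two classes differently.

**Definition 4.2.** A class $\mathcal G$ of classifiers has *entropy dimension at most* $d\ge1$ if the following holds. For every distribution $\pi$ on $\mathcal X$ and every $\epsilon\in(0,1]$, there are at most $(e/\epsilon)^d$ members of $\mathcal G$ such that each $g\in\mathcal G$ differs from one of them with $\pi$-probability at most $\epsilon$.

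A *convex cover* of $\mathcal H$ is a decomposition $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_N$ into nonempty sets whose restrictions to the observed inputs are convex.

A binary class of VC dimension $d_0\ge1$ has entropy dimension at most $4d_0$, by Haussler's packing bound $e(d_0+1)(2e/\epsilon)^{d_0}$ [16]. Convex classes have $N=1$. Examples are ensembles, and probability-valued functions in a Lipschitz or kernel ball. Any class of classifiers has a convex cover with one piece for each pattern on the observed inputs.

**Theorem 4.1.** *Let $\mathcal G$ have entropy dimension at most $d$. Choose $\rho\in[0,\infty)$ and a convex cover of $\mathcal H$, both possibly depending on $\hat\mu$ and $\hat\nu$. Put*

$$
\Gamma=1,\qquad\varepsilon=\frac{d\log(2em)+\log(N/\delta)}{n},\qquad
\xi=\Psi_\phi(\rho,\varepsilon)+\sqrt{\frac{d+\log(1/\delta)}{m}}.
$$

*There is a randomized statistic $B:\mathcal G\to\mathbb R$, computed from the data, with the following property. For every $\mu,\nu$ and every fixed $h^*\in\mathcal H$, with probability at least $1-\delta$,*

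$$
R_\nu(g)\le B(g)+\Gamma\lambda_\rho(h^*)+C\xi, \tag{3}
$$

$$
B(g)\le\mathbb E_{\hat\nu}\ell(g,h)+\Gamma\|\ell(h,\eta_\mu)\|_{\rho,\hat\mu}+\Gamma\hat\Delta_\rho(\mathcal H_j) \tag{4}
$$

*hold simultaneously for all $g\in\mathcal G$, $j\le N$ and $h\in\mathcal H_j$.*

Inequality (3) says that $B$ bounds the target error. Inequality (4) says that $B$ is as good as the bound supplied by the best hypothesis, although the learner does not know that hypothesis.

**Remark 4.1.** Let $\mathcal G=\mathcal H$ be a VC class, use the cover by patterns, and take $g=h$ and $\rho=0$. By Lemma 3.1, (3) and (4) give the empirical form of (1), with the source error averaged over label noise. The remainder has a square-root rate up to a logarithm. No Lipschitz constant of $\phi^*$ or optimal scale appears.

The statistic $B(g)$ depends on $g$ only through its values on $\mathcal T$, so it has a minimizer $\hat g$.

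**Corollary 4.1.** *Let $\mathcal H$ be convex and take $N=1$. With probability at least $1-\delta$,*

$$
\sup_{g\in\mathcal G}|B(g)-R_\nu(g)|\le\Gamma\lambda_\rho(h^*)+\Gamma\hat\Delta_\rho(\mathcal H)+C\xi,
$$

$$
R_\nu(\hat g)-\inf_{g\in\mathcal G}R_\nu(g)\le2\Gamma\lambda_\rho(h^*)+\Gamma\hat\Delta_\rho(\mathcal H)+C\xi .
$$

*The choice $\rho=\sup_{h\in\mathcal H}\mathrm D_\phi^{h,\mathcal H}(\hat\nu\|\hat\mu)$, when finite, makes $\hat\Delta_\rho(\mathcal H)$ zero.*

The capacity of $\mathcal H$ enters only when we compare the empirical and population discrepancies. That comparison uses no labels.

**Lemma 4.1.** *Suppose the sets $\{\ell(h,h')>c\}$, for $h,h'\in\mathcal H$ and $c\in[0,1]$, have VC dimension at most $d_{\mathcal H}$, where $d_{\mathcal H}\ge1$. With probability at least $1-\delta$, for all $\rho$,*

$$
\hat\Delta_\rho(\mathcal H)\le\Delta_\rho(\mathcal H)+C\,\Psi_\phi\Big(\rho,\frac{d_{\mathcal H}\log(2M+1)+\log(1/\delta)}M\Big)+C\sqrt{\frac{d_{\mathcal H}+\log(1/\delta)}m}.
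$$

## 5 Sharper Bounds via Branching

The proof of Theorem 4.1 conditions on a classifier at which the estimate fails. This reveals up to $d\log(2em)$ nats about the data. Chaining is the usual way to remove such a logarithm. Here, however, each level of a chain may incur its own bias, and these biases need not be summable.

We instead reveal the classifier gradually along a tree and average over the branches. For a probability measure $Q$ and a random vector $\theta$, write $Q\theta=\mathbb E_Q\theta$.

**Lemma 5.1 (Branching inequality).** *Let $\mathcal G$ have entropy dimension at most $d$, and let $\gamma\in(0,1]$. Let $P$ be a probability measure on a finite set carrying a random element $g\in\mathcal G$. There are finitely supported random probability measures $\Pi$ and $P^\circ$, both with mean $P$, such that:*

*(a) for every $x\in\mathcal T$ and every zero-sum random vector $V\in\mathbb R^{\mathcal Y}$,*
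$$\mathbb E_P\langle\ell(g(x),\cdot),V\rangle\le(1+\gamma)\,\mathbb E|\Pi V|;$$

*(b) for every random vector $\theta$ in a Euclidean space, $\mathbb E\|\Pi\theta\|_2^2=\mathbb E\|P^\circ\theta\|_2^2$;*

*(c) $\mathbb E\,\mathrm{KL}(P^\circ\|P)\le Cd/\gamma^3$.*

Thus $\Pi$ preserves correlations with the loss of $g$ almost as well as conditioning on $g$ does. Its second moments are those of a conditioning that reveals only $O(d/\gamma^3)$ nats. This gives our main result.

**Theorem 5.1.** *For every $\gamma\in(0,1]$, Theorem 4.1 and Corollary 4.1 also hold with*

$$
\Gamma=1+\gamma,\qquad\varepsilon=|\mathcal Y|\cdot\frac{d/\gamma^3+\log(N/\delta)}{n}.
$$

**Corollary 5.1.** *Let the labels be binary, and let $\mathcal G$ have VC dimension $d\ge1$. Let $\mathcal H$ be convex, with $\sup_{h\in\mathcal H}\mathrm D_\phi^{h,\mathcal H}(\nu\|\mu)\le\rho$ for a given $\rho$. Suppose*

$$M\ge n\,\frac{d_{\mathcal H}}{d}\log(2M+1),\qquad m\ge n\max\Big\{1,\frac{d_{\mathcal H}}{d}\Big\}.$$

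*For every $\gamma\in(0,1]$ there is a learner such that, with probability at least $1-\delta$,*

$$
R_\nu(\hat g)\le\inf_{g\in\mathcal G}R_\nu(g)+2(1+\gamma)\lambda_\rho^*+C\gamma^{-3/2}\,\Psi_\phi\Big(\rho,\frac{d+\log(1/\delta)}n\Big).
$$

**Remark 5.1.** For $\chi^2$ and $\lambda^*_\rho=0$, excess target error $\epsilon$ needs only $O\big((1+\rho)(d+\log(1/\delta))/\epsilon^2\big)$ labels. This holds without a margin condition, without a density ratio, and without any relation between $\mathcal G$ and $\mathcal H$.

## 6 Algorithm and Lower Bounds

### 6.1 The Estimator

Each possible assignment of label distributions to the source inputs determines an interval of acceptable values for every $B(g)$. After discretizing these assignments, the estimator maximizes the worst-case probability of landing in all the intervals. This is a finite linear program, specified in Appendix C.4. Its size is exponential, so our claims concern sample complexity only.

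### 6.2 Optimality

All statements in this subsection use binary zero-one loss.

**Theorem 6.1.** *Fix $\phi$, $\rho\ge0$ and integers $d,n\ge1$. There are marginals on a finite input space, a convex $\mathcal H$ with $\sup_h\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)\le\rho$, and a class $\mathcal G$ of VC dimension $d$ with the following property. For every learner, even one that knows both marginals and may output any classifier, some $\eta_\mu=\eta_\nu\in\mathcal H$ gives*

$$
\Pr\Big[R_\nu(\hat g)-\inf_{g\in\mathcal G}R_\nu(g)\ge\tfrac1{64}\Psi_\phi(\rho,d/n)\Big]\ge\tfrac17 .
$$

Together with Corollary 5.1, this identifies $\Psi_\phi(\rho,d/n)$ as the minimax label rate for well-specified convex classes when unlabeled data are plentiful. The next result shows that the term $\log N$ cannot be deleted for nonconvex classes.

**Proposition 6.1.** *For every $n$, there are marginals and classes with $|\mathcal H|=2^{n+2}$, $|\mathcal G|=2$ and $\sup_h\mathrm D_\phi^{h,\mathcal H}=0$ for which the following holds. For every learner, some $\eta_\mu=\eta_\nu\in\mathcal H$ gives excess target error at least $1/2$ with probability at least $3/8$.*

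**Example 1 (Adapting without learning the source).** Let $\mathcal X=\{\pm1\}^p$, with $p\ge4$ even. Let $\mu$ be uniform on $\{\prod_ix_i=1\}$, and let $\nu$ be uniform on $\{\prod_ix_i=-1,\ x_1=1\}$. Let $\mathcal H$ consist of all $[0,1]$-valued polynomials of degree at most $p/2-1$, read as probabilities of the label $1$. Assume $\eta_\mu=\eta_\nu\in\mathcal H$.

- The marginals are mutually singular, so importance weights do not exist.
- The class contains every Boolean function of $p/2-1$ coordinates. Learning the source labels therefore takes $2^{\Omega(p)}$ examples.
- If all labels are $0$, both bounds of Theorem 3.1 at $\rho=0$ are at least $1/2$ for the perfect classifier. The witness is $h'=(1+x_1)/2$.

Nevertheless, the $\chi^2$-DD is at most $3$ for every $h\in\mathcal H$ (Appendix C.6). With enough unlabeled data, $O(p/\epsilon^2)$ labels suffice to find a halfspace whose target error is within $\epsilon$ of the best halfspace.

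## 7 Other Related Works

**Domain Adaptation.** Importance weighting [21] has label bounds that depend on the deployed class, but it requires a density ratio. Class-dependent balancing weights [22, 23] weaken that requirement. Duan and Wang [14] showed that a restricted $\chi^2$-divergence governs the evaluation of one policy in a linear model, so the idea that a restricted divergence controls a sampling error is not new. The multiaccuracy guarantee of [8] is incomparable with (4). It has no source error term for $h$, but it keeps an additive discrepancy and relies on agnostic learning of $\mathcal H$.

**Linear Functionals.** Donoho and Liu [10] showed that a two-point modulus determines the difficulty of estimating one linear functional over a convex model. Polyanskiy and Wu [12] obtain universal constants by duality. Cai and Low [13] and Juditsky and Nemirovski [11] treat unions of convex sets. Theorem 4.1 adapts this theory to $f$-DD and to misspecified models. We know of no earlier bound without the logarithm for a VC family of functionals over an arbitrary convex model. Lemma 5.1 was motivated by the little Grothendieck theorem [25], which can play a similar role in Hilbert-space models. The conditioning estimate in Appendix C.4 follows an argument of Csiszár [24].

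**$f$-divergence.** Liu, Fan and Gündüz [9] derive optimal change-of-measure inequalities for events by data processing. Rates resembling those of Proposition 4.1 occur in distributionally robust estimation and learning [18, 19, 20]. Those works constrain the full divergence, which can be infinite while the $f$-DD is small.

## 8 Conclusion and Future Work

For convex hypothesis classes, $f$-DD determines how many source labels adaptation requires, and the optimal rate is $\Psi_\phi(\rho,d/n)$. The capacity of the hypothesis class is paid for in unlabeled data alone. Our finite-sample results are restricted to finite label sets, and the estimator is not efficient. It also remains open whether the logarithm can be removed with $\Gamma=1$, or without the factor $|\mathcal Y|$.

# Appendices

Appendix A lists notation, Appendix B collects auxiliary lemmas, and Appendix C proves the results of the main text.

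## A Summary of Notations

| Notation | Meaning |
|---|---|
| $\mathcal H$, $\mathcal G$ | hypotheses that model the labels; deployed classifiers |
| $n$, $M$, $m$ | numbers of source labels, source inputs and target inputs |
| $\lVert s\rVert$, $\lvert z\rvert$ | Lipschitz seminorm on $\mathbb R^{\mathcal Y}$ and its dual norm |
| $\lVert v\rVert_{\rho,P}$ | robust mean at radius $\rho$ |
| $\Delta_\rho$, $\lambda_\rho$ | residual discrepancy; joint approximation error |
| $\Psi=\Psi_\phi$ | rate function of Definition 4.1 |
| $Q\theta$ | mean of $\theta$ under $Q$ |

## B Some Technical Lemmas

The first two lemmas are known.

**Lemma B.1 ([15, Section 3.2]).** *For bounded $v$ and $\rho>0$, $\|v\|_{\rho,P}=\inf_{t>0}(\rho+I_P(tv))/t$.*

**Lemma B.2.** *Each of the following holds with probability at least $1-\delta$.*

*(i) ([26, Theorem 2.14.1] and bounded differences.) Suppose a class of $[0,1]$-valued functions has $L_2(\pi)$ covering numbers at most $(e/\epsilon^2)^d$ for all $\pi$ and $\epsilon\in(0,1]$. Then its empirical means on $m$ independent points are uniformly within $C\sqrt{(d+\log(1/\delta))/m}$ of its true means.*

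*(ii) ([17, Theorem 5.1] and Sauer's lemma.) For all sets $A$ in a class of VC dimension $d$,*
$$(\mu(A)-\hat\mu(A))_+^2\le4\mu(A)\,\frac{d\log(2M+1)+\log(4/\delta)}{M}.$$

**Lemma B.3.** *We have $\Psi(\rho,\varepsilon)\ge\min\{1,\sqrt\varepsilon\}$, and $\Psi(\rho,c\varepsilon)\le\sqrt c\,\Psi(\rho,\varepsilon)$ for $c\ge1$. If $v$ is drawn at random from finitely many $[0,1]$-valued functions, then*
$$\mathbb E\|v\|_{\rho,P}\le\Psi(\rho,\mathbb E\,\mathbb E_Pv^2).$$

*Proof.* For the first claim, take $q=1$ and $u$ constant. For the second, replace $u$ by $u/\sqrt c$. For the third, choose a nearly optimal weight $q_v$ for each $v$. With $X\sim P$ independent of $v$, the pair $(q_v(X),v(X))$ is admissible in Definition 4.1. Here and below, $\Psi(\rho,0)=0$. ∎

**Lemma B.4.** *Let $v$ take values in $[0,1]$. For distributions $P$ and $P'$, put $p_c=P(v>c)$ and $p'_c=P'(v>c)$. With $0/0=0$,*

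$$
\|v\|_{\rho,P'}\le\|v\|_{\rho,P}+\Psi\Big(\rho,\int_0^1\frac{(p'_c-p_c)_+^2}{p'_c}\,dc\Big).
$$

*Consequently, for fixed $v$, with probability at least $1-\delta$ and for all $\rho$,*
$$\|v\|_{\rho,\hat\mu}\le\|v\|_{\rho,\mu}+\Psi(\rho,4\log(2/\delta)/M).$$

*Proof.* Let $q$ be an admissible weight under $P'$. Let $q^\downarrow$ be its decreasing rearrangement on $[0,1]$, and put $A(p)=\int_0^pq^\downarrow$. Then $\mathbb E_{P'}[qv]\le\int_0^1A(p'_c)\,dc$.

Let $v^\downarrow$ be the decreasing rearrangement of $v$ under $P$. By Jensen's inequality, the conditional expectation of $q^\downarrow$ given $v^\downarrow$ defines an admissible weight under $P$. Hence

$$\int_0^1A(p_c)\,dc=\int_0^1q^\downarrow v^\downarrow\le\|v\|_{\rho,P}.$$

Set $u_c=(1-p_c/p'_c)_+\mathbf 1_{[0,p'_c]}$, with $u_c=0$ if $p_c'=0$. Since $A$ is concave, nondecreasing and zero at $0$, we have $A(p'_c)-A(p_c)\le\int q^\downarrow u_c$. The function $u=\int_0^1u_c\,dc$ takes values in $[0,1]$, and

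$$\int u^2\le\int_0^1\!\!\int u_c^2\,dc=\int_0^1\frac{(p'_c-p_c)_+^2}{p'_c}\,dc.$$

This proves the first claim.

Now take $P=\mu$ and $P'=\hat\mu$, and put $Z_c=M(p'_c-p_c)_+^2/(2p'_c)$. The binary relative entropy satisfies $\mathrm{kl}(a\|b)\ge(a-b)^2/(2a)$ for $a>b$. Chernoff's bound therefore gives $\Pr(Z_c>z)\le e^{-z}$, so $\mathbb Ee^{Z_c/2}\le2$. By Jensen's inequality, $\mathbb E\exp(\frac12\int_0^1Z_c\,dc)\le2$. Markov's inequality gives the second claim. ∎

The last lemma combines two independent test vectors with almost no increase in their bound.

**Lemma B.5 (Merging).** *Let $0<\beta\le1/16$ and $1+7\beta\le\Lambda\le2$. Let $b_1,b_2$ be independent copies of a finitely supported random vector $b\in\mathbb R^{\mathcal Y}$ with mean $\bar b$. Assume that $\|\bar b\|\le1$, $\|b\|\le\Lambda$, and $p=\Pr(\|b\|>1+\beta)\le\beta$. There is a map $F$ such that*

$$
(1-\beta)\,\mathbb EF(z,b)+\beta\,\mathbb EF(b,z)=z\quad\text{for every $z$ in the support of $b$}, \tag{5}
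$$

$$
\|F(b_1,b_2)\|\le\frac{\Lambda}{1-p},\qquad
\mathbb E\|F(b_1,b_2)-\bar b\|\le2\,\mathbb E\|b-\bar b\|+14p .
$$

*Proof.* Call $z$ *rare* if $\|z\|>1+\beta$. Put

$$w=\mathbb E[b\,\mathbf 1\{b\text{ rare}\}],\qquad c=\frac{\beta\bar b+(1-2\beta)w}{1-p}.$$

Then $\|w\|\le2p$. Define

$$
F(z,z')=\begin{cases}
0&\text{if both are rare},\\
z/(1-p)&\text{if only $z$ is rare},\\
z'/(1-p)&\text{if only $z'$ is rare},\\
(z-c)/\big((1-p)(1-\beta)\big)&\text{if neither is rare}.
\end{cases}
$$

If $z$ is rare, both expectations in (5) equal $z$. Otherwise,

$$
\mathbb EF(z,b)=\frac{w}{1-p}+\frac{z-c}{1-\beta},\qquad
\mathbb EF(b,z)=\frac w{1-p}+\frac{\bar b-w-(1-p)c}{(1-p)(1-\beta)}.
$$

Substituting the definition of $c$ gives (5).

Next, $\|c\|\le3\beta/(1-\beta)\le4\beta$. In the last case of the definition,

$$\|F\|\le\frac{1+5\beta}{(1-p)(1-\beta)}\le\frac{1+7\beta}{1-p}.$$

The bound $\Lambda/(1-p)$ is immediate in the other cases.

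Finally, some argument is rare with probability at most $2p$, and then $\|F-\bar b\|\le4$. If neither is rare,

$$
F-\bar b=\frac{(b_1-\bar b)+p(1-\beta)\bar b-(c-\beta\bar b)}{(1-p)(1-\beta)}.
$$

Here $\|c-\beta\bar b\|\le p(2-3\beta)/(1-p)\le2p$, and the denominator is at least $1/2$. The two cases contribute at most $8p$ and $2\,\mathbb E\|b-\bar b\|+6p$. ∎

## C Omitted Proofs

### C.1 Proofs of Lemma 3.1 and Theorem 3.1

Write $v=\ell(h,h')$. The condition $\mathrm D_\phi^{h,\mathcal H}\le\rho$ says that $\mathbb E_\nu v\le(\rho+I_\mu(tv))/t$ for all $h'\in\mathcal H$ and $t>0$. For $\rho>0$, Lemma B.1 shows that this is equivalent to $\Delta_\rho(h)=0$.

The case $\rho=0$ follows because $\|v\|_{\rho,\mu}\downarrow\mathbb E_\mu v$ as $\rho\downarrow0$. Indeed, for each $a\in(0,1)$, convexity gives a constant $c_a>0$ with $|x-1|\le a+\phi(x)/c_a$. So every admissible weight satisfies $\mathbb E|q-1|\le a+\rho/c_a$.

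The definitions also give $t(\mathbb E_\nu v-\mathbb E_\mu v)\le\mathrm D^{h,\mathcal H}_\phi+K_\mu(t)$. The right side is nonnegative, since $\phi^*(y)\ge y$. As $\Delta_\rho\le\Delta_0$, this completes Lemma 3.1.

For every $h'\in\mathcal H$, the triangle inequality gives

$$R_\nu(h)\le\big[\mathbb E_\nu\ell(h,h')-\|\ell(h',\eta_\mu)\|_{\rho,\mu}\big]+\lambda_\rho(h').$$

This proves the first line of Theorem 3.1. The second follows from

$$\mathbb E_\nu\ell(h,h')\le\Delta_\rho(h)+\|\ell(h,\eta_\mu)\|_{\rho,\mu}+\|\ell(h',\eta_\mu)\|_{\rho,\mu}.\qquad∎$$

### C.2 Proof of Proposition 4.1

For $A>1$ we have $\mathbb E[qu]\le A\sqrt\varepsilon+\rho\sup_{x>A}x/\phi(x)$. Letting $\varepsilon\to0$ and then $A\to\infty$ proves the first claim.

For KL, use the Donsker–Varadhan inequality together with $e^{tu}\le1+tu+(e^t-1-t)u^2$. This gives

$$\mathbb E[qu]\le\sqrt\varepsilon+\frac{\rho+\varepsilon(e^t-1-t)}t.$$

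At $t=\log(e+\rho/\varepsilon)$, the right side is at most $2\sqrt\varepsilon+2\rho/t$. For $|x-1|^\alpha$, Hölder's inequality gives $\mathbb E[qu]\le\sqrt\varepsilon+\rho^{1/\alpha}\varepsilon^{1-1/\alpha}$. Also $\Psi\le1$ always.

For the lower bounds, we already have $\Psi\ge\sqrt\varepsilon$. Let $u$ indicate an event of probability $\varepsilon$, and let $q$ be constant on this event and on its complement.

For KL, put $a=\min\{1,\rho/t\}$. If $a\le\varepsilon$, there is nothing more to prove. Otherwise give the event $q$-mass $a$. The divergence is then at most $a\log(a/\varepsilon)\le at\le\rho$.

For $|x-1|^\alpha$, give the event $q$-mass $\varepsilon+a$, where $a=\min\{1/2,(\rho/2)^{1/\alpha}\varepsilon^{1-1/\alpha}\}$. The divergence is at most $2a^\alpha\varepsilon^{1-\alpha}\le\rho$. ∎

### C.3 Proof of Lemma 5.1

Identify classifiers that agree on $\mathcal T$, so that $\mathcal G$ is finite. Put $\beta=\gamma/16$ and $\epsilon_j=\beta^{3j+1}$. Choose $J\ge1$ with $\epsilon_J<1/m$.

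**Step 1: splitting a measure.** Fix a probability measure $Q$ and a level $1\le j\le J$. Consider the maps $\kappa:\mathcal G\to\mathcal G$ with at most $(e/\epsilon_j)^d$ values. For every distribution $\pi$ on $\mathcal T$, Definition 4.2 provides such a map with

$$\mathbb E_{x\sim\pi}\,Q\big(g(x)\ne\kappa(g)(x)\big)\le\epsilon_j.$$

By the finite minimax theorem, there is a random map $\kappa$ such that

$$\mathbb E_\kappa\,Q\big(g(x)\ne\kappa(g)(x)\big)\le\epsilon_j\qquad\text{for every }x\in\mathcal T.$$

At level $J$ we use the identity map. It is admissible because an $\epsilon_J$-cover under $\hat\nu$ contains every pattern.

Draw $\kappa$, and draw $g_0$ from the law of $\kappa(g)$ under $Q$. We call $Q'=Q(\cdot\mid\kappa(g)=g_0)$ a *level-$j$ child* of $Q$. The expected divergence of $Q'$ from $Q$ is the average entropy of $\kappa(g)$, so

$$
\mathbb EQ'=Q,\qquad\mathbb E\,\mathrm{KL}(Q'\|Q)\le d\log(e/\epsilon_j). \tag{6}
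$$

**Step 2: the tree.** Define $\Pi_J(Q)=Q$ and, for $j<J$,

$$\Pi_j(Q)=(1-\beta)\,\Pi_{j+1}(Q')+\beta\,\Pi_{j+1}(Q'').$$

Here $Q'$ and $Q''$ are independent level-$(j+1)$ children of $Q$, with independent subtrees. Put $\Pi=\Pi_0(P)$.

Let $\omega=(1-\beta)^2+\beta^2$. Define $P_J^\circ(Q)=Q$. For $j<J$, let $P_j^\circ(Q)$ equal $P^\circ_{j+1}(Q')$ with probability $\omega$, and $Q$ otherwise. Put $P^\circ=P_0^\circ(P)$. Both $\Pi$ and $P^\circ$ have mean $P$.

Independence of the two subtrees gives

$$\mathbb E\|\Pi_j(Q)\theta\|_2^2=\omega\,\mathbb E\|\Pi_{j+1}(Q')\theta\|_2^2+(1-\omega)\|Q\theta\|_2^2 .$$

The measures $P_j^\circ$ satisfy the same recursion and terminal condition. This proves (b).

The measure $P^\circ$ is obtained by following a single path $P=Q_0,Q_1,\dots$ for $\min\{\tau,J\}$ steps. The time $\tau$ is independent of the path, and $\Pr(\tau\ge j)=\omega^j$. Since the path is a martingale, (6) gives

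$$\mathbb E\,\mathrm{KL}(Q_j\|P)=\sum_{i=1}^j\mathbb E\,\mathrm{KL}(Q_i\|Q_{i-1})\le5dj^2\log(1/\beta).$$

Also $\mathbb E\tau^2\le2/(1-\omega)^2\le2/\beta^2$. Thus $\mathbb E\,\mathrm{KL}(P^\circ\|P)\le10d\beta^{-2}\log(1/\beta)$, which proves (c).

**Step 3: a bounded test vector.** The tree does not depend on $x$ or $V$. Fix $x\in\mathcal T$ and put $s=\ell(g(x),\cdot)$, so $\|s\|\le1$. Define $\operatorname{osc}(Q)=\mathbb E_Q\|s-Qs\|$. A level-$j$ child satisfies

$$\operatorname{osc}(Q')\le2\,\mathbb E_{Q'}\|s-\ell(g_0(x),\cdot)\|\le4\,Q'\big(g(x)\ne g_0(x)\big).$$

Hence $\mathbb E\operatorname{osc}(Q')\le4\epsilon_j$, whatever the parent is. Put

$$\Lambda_j=(1+7\beta)\prod_{i=j}^{J-1}(1-\beta^{3i+2})^{-1}\le\frac{1+7\beta}{1-2\beta^2}\le1+8\beta .$$

We claim that every measure $Q$ occurring at level $j$ has a vector $b$, determined by its subtree, with three properties:

1. $\mathbb Eb=Qs$, and $\mathbb E\langle b,\Pi_j(Q)V\rangle=\mathbb E_Q\langle s,V\rangle$ for every $V$;
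2. $\|b\|\le\Lambda_j$;
3. $\mathbb E\|b-Qs\|\le2\operatorname{osc}(Q)+\beta^{3j+1}$.

At level $J$ the classifier is determined, so we take $b=Qs$.

For $j<J$, let $b_1,b_2$ be the vectors of the two children. They are independent and identically distributed, with mean $Qs$. Property 3 for the children gives

$$\mathbb E\|b_1-Q's\|\le8\epsilon_{j+1}+\beta^{3j+4}\le\beta^{3j+3}.$$

Since $\|Q's\|\le1$, Markov's inequality gives $p=\Pr(\|b_1\|>1+\beta)\le\beta^{3j+2}$. By Jensen's inequality $\mathbb E\|Q's-Qs\|\le\operatorname{osc}(Q)$, and therefore

$$\mathbb E\|b_1-Qs\|\le\operatorname{osc}(Q)+\beta^{3j+3}.$$

Apply Lemma B.5 with $\Lambda=\Lambda_{j+1}$, and set $b=F(b_1,b_2)$. Property 2 follows at once. Property 3 follows from $2\beta^{3j+3}+14\beta^{3j+2}\le\beta^{3j+1}$.

Averaging (5) gives $\mathbb Eb=Qs$. Exchanging the two subtrees in the term of weight $\beta$, and then applying (5) conditionally on the first subtree, gives

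$$
\begin{aligned}
\mathbb E\langle b,\Pi_j(Q)V\rangle
&=\mathbb E\big\langle(1-\beta)F(b_1,b_2)+\beta F(b_2,b_1),\ \Pi_{j+1}(Q')V\big\rangle\\
&=\mathbb E\langle b_1,\Pi_{j+1}(Q')V\rangle
=\mathbb E_Q\langle s,V\rangle .
\end{aligned}
$$

This proves the claim. At the root, properties 1 and 2 give $\mathbb E_P\langle s,V\rangle\le(1+8\beta)\,\mathbb E|\Pi V|$, which implies (a). ∎

### C.4 Proofs of Theorems 4.1 and 5.1

We prove both theorems together, using their respective values of $\Gamma$ and $\varepsilon$.

Arrange the source inputs in $n$ blocks of size $k$, inserting the $i$th labeled input at a uniformly random position $A_i$ of block $i$. The resulting array is i.i.d. and independent of the positions. Condition on this array and on $\mathcal T$. This fixes $\rho$ and the cover. We identify hypotheses that agree on the observed inputs, and members of $\mathcal G$ that agree on $\mathcal T$.

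A *label law* $\eta$ assigns a distribution $\eta_{ia}$ on $\mathcal Y$ to each position $(i,a)$. Under $\eta$, the observations $O_i=(A_i,Y_i)$ are independent, with distributions

$$W_{\eta,i}(a,y)=\eta_{ia}(y)/k.$$

Let $W_\eta$ be the law of $O=(O_1,\dots,O_n)$. Abbreviate $\|\cdot\|_\rho=\|\cdot\|_{\rho,\hat\mu}$ and $L(g,h)=\mathbb E_{\hat\nu}\ell(g,h)$. Define

$$
\begin{aligned}
B^-_\eta(g)&=\sup_{h'\in\mathcal H}\big\{L(g,h')-\Gamma\|\ell(h',\eta)\|_\rho\big\},\\
B^+_\eta(g)&=\min_j\inf_{h\in\mathcal H_j}\big\{L(g,h)+\Gamma\|\ell(h,\eta)\|_\rho+\Gamma\hat\Delta_\rho(\mathcal H_j)\big\}.
\end{aligned}
$$

Steps 1 to 4 construct a statistic $B$ such that, for every label law $\eta$,

$$
\Pr\nolimits_\eta\big[\,B_\eta^-(g)-C\Psi(\rho,\varepsilon)\le B(g)\le B_\eta^+(g)\ \text{ for all }g\,\big]\ge1-\delta/2. \tag{7}
$$

**Step 1: an information estimate.** Let $W$ be the joint law of $(\eta,O)$ under a finitely supported prior on $\eta$. Let $P$ be a finitely supported law of $(\eta,\eta',O,g,h,h')$ with two properties:

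- the marginals of $(\eta,O)$ and of $(\eta',O)$ are both at most $(8N^2/\delta)W$;
- $h\in\mathcal H_j$ and $h'\in\mathcal H_{j'}$, for fixed indices $j,j'$.

We claim that every probability measure $Q\ll P$ satisfies

$$
\mathbb E_{\hat\mu}\mathrm{TV}(Q\eta,Q\eta')^2\le\frac4n\Big(\mathrm{KL}(Q\|P)+\log\frac{8N^2}\delta\Big). \tag{8}
$$

Indeed,

$$
\begin{aligned}
\mathrm{KL}(Q\|P)+\log\frac{8N^2}{\delta}
&\ge\mathrm{KL}(Q_{\eta,O}\|W)\\
&\ge\sum_i\mathbb E_Q\,\mathrm{KL}(Q_{O_i\mid\eta}\|W_{\eta,i})
\ \ge\ \sum_i\mathrm{KL}(Q_{O_i}\|W_{Q\eta,i}).
\end{aligned}
$$

The first inequality uses data processing and the bound on the marginal. The second uses the chain rule and the product form of $W_\eta$. The third uses joint convexity and the linearity of $W_{\eta,i}$ in $\eta$. The same estimate holds for $\eta'$.

Let $\mathrm H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, so that $\mathrm{TV}^2\le\mathrm H^2\le\mathrm{KL}$. We have

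$$\sum_i\mathrm H^2(W_{Q\eta,i},W_{Q\eta',i})=n\,\mathbb E_{\hat\mu}\mathrm H^2(Q\eta,Q\eta').$$

The triangle inequality for $\mathrm H$, applied through $Q_{O_i}$, now gives (8).

**Step 2: averaging the hypotheses.** For the same $P$, we show that

$$
\mathbb E_P\Big[L(g,h')-L(g,h)-\Gamma\big(\|\ell(h',\eta')\|_\rho+\|\ell(h,\eta)\|_\rho+\hat\Delta_\rho(\mathcal H_j)\big)\Big]\le r, \tag{9}
$$

where $r=C_0\Psi(\rho,\varepsilon)$ for a universal constant $C_0$.

For Theorem 4.1, let $\Pi=P(\cdot\mid g)$. Property (a) of Lemma 5.1 then holds with factor $1$. Definition 4.2 at $\epsilon=1/(2m)$ gives $\mathbb E\,\mathrm{KL}(\Pi\|P)\le d\log(2em)$.

For Theorem 5.1, take $\Pi$ and $P^\circ$ from Lemma 5.1. Since $\|z\|_2^2\le\|z\|_1^2\le|\mathcal Y|\,\|z\|_2^2$, property (b) gives

$$\mathbb E\,\mathbb E_{\hat\mu}\mathrm{TV}(\Pi\eta,\Pi\eta')^2\le|\mathcal Y|\;\mathbb E\,\mathbb E_{\hat\mu}\mathrm{TV}(P^\circ\eta,P^\circ\eta')^2.$$

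Apply (8) to $\Pi$ in the first case, and to $P^\circ$ with property (c) in the second. Both cases give $\mathbb E\,\mathbb E_{\hat\mu}\ell(\Pi\eta,\Pi\eta')^2\le C\varepsilon$. Lemma B.3 yields

$$\mathbb E\|\ell(\Pi\eta,\Pi\eta')\|_\rho\le C\Psi(\rho,\varepsilon).$$

By convexity of the pieces, $\Pi h\in\mathcal H_j$ and $\Pi h'\in\mathcal H_{j'}$. Apply property (a) with $V=h'(x)-h(x)$ and average over $x\sim\hat\nu$:

$$
\begin{aligned}
\mathbb E_P[L(g,h')-L(g,h)]
&\le\Gamma\,\mathbb E\,\mathbb E_{\hat\nu}\ell(\Pi h,\Pi h')\\
&\le\Gamma\hat\Delta_\rho(\mathcal H_j)+\Gamma\,\mathbb E\|\ell(\Pi h,\Pi h')\|_\rho .
\end{aligned}
$$

The triangle inequality, Jensen's inequality and $\mathbb E\Pi=P$ give

$$
\mathbb E\|\ell(\Pi h,\Pi h')\|_\rho\le\mathbb E_P\|\ell(h,\eta)\|_\rho+\mathbb E_P\|\ell(h',\eta')\|_\rho+\mathbb E\|\ell(\Pi\eta,\Pi\eta')\|_\rho .
$$

Since $\Gamma\le2$, this proves (9).

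**Step 3: a rule for each prior.** Say that an ordered pair $(\eta,\eta')$ *conflicts* if $B^-_{\eta'}(g)-r>B_\eta^+(g)$ for some $g$. We allow $\eta=\eta'$.

Fix a finitely supported prior. For each observation $o$, start with the masses $W(\eta,o)$ and repeat the following operation while some conflicting pair has positive mass at both ends.

- If $\eta\ne\eta'$, remove the smaller of the two masses from both ends, and record that amount on $(\eta,\eta',o)$.
- If $\eta=\eta'$, remove all of its mass, and record half of it on $(\eta,\eta,o)$.

Each operation exhausts a label law, so the process ends. The total recorded mass is half the total removed mass. The $(\eta,O)$ and $(\eta',O)$ marginals of the recorded measure are both at most $W$.

Suppose the removed mass exceeds $\delta/4$. Attach to each recorded pair a witness $(g,h,h',j,j')$ of its conflict, so that the expression inside the expectation in (9) exceeds $r$. Some pair of indices $(j,j')$ carries recorded mass at least $\delta/(8N^2)$. Restrict to these indices and normalize. The resulting law $P$ satisfies the assumptions of Step 1 and violates (9), a contradiction.

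So the removed mass is at most $\delta/4$. On observing $o$, output the coordinatewise minimum of $B^+_\eta$ over the label laws with remaining mass. If none remains, output any $B^+_\eta$. No remaining pair conflicts, so the output lies between $B^-_\eta-r$ and $B_\eta^+$ for every remaining $\eta$. Under the prior, this rule fails with probability at most $\delta/4$.

**Step 4: one rule for all label laws.** Put $\zeta=\min\{\delta/(4n),\Psi(\rho,\varepsilon)\}$. Choose a finite set $\mathcal E$ of label laws such that every label law is within total variation $\zeta$ of some member at all positions.

Consider the finite game in which nature chooses $\eta\in\mathcal E$. The learner chooses a map from observations to vectors $\min_{\tilde\eta\in\mathcal E'}B^+_{\tilde\eta}$, with $\emptyset\ne\mathcal E'\subseteq\mathcal E$. The learner loses if its vector does not lie between $B_\eta^--r$ and $B_\eta^+$. By Step 3 and the minimax theorem, some randomized rule loses with probability at most $\delta/4$ for every $\eta\in\mathcal E$.

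Replacing a label law by its approximation in $\mathcal E$ changes $W_\eta$ by at most $n\zeta\le\delta/4$ in total variation. It changes $B^\pm_\eta$ by at most $2\zeta$. Subtracting $2\zeta$ from the output of the rule therefore gives (7).

**Step 5: passing to the population.** Apply (7) to the label law given by $\eta_\mu$. Its upper inequality is (4).

The functions $\ell(g,h^*)$, for $g\in\mathcal G$, satisfy the covering assumption of Lemma B.2(i). By that lemma and Lemmas B.3 and B.4, outside a further event of probability $\delta/2$,

$$
\begin{aligned}
\sup_g|L(g,h^*)-\mathbb E_\nu\ell(g,h^*)|&\le C\xi,\\
\|\ell(h^*,\eta_\mu)\|_{\rho,\hat\mu}&\le\|\ell(h^*,\eta_\mu)\|_{\rho,\mu}+C\xi .
\end{aligned}\tag{10}
$$

Lemma B.4 is uniform in $\rho$, so it allows a data-dependent radius. We also have

$$|R_\nu(g)-\mathbb E_\nu\ell(g,h^*)|\le\mathbb E_\nu\ell(h^*,\eta_\nu). \tag{11}$$

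The lower inequality in (7), with $h'=h^*$, gives

$$L(g,h^*)\le B(g)+\Gamma\|\ell(h^*,\eta_\mu)\|_{\rho,\hat\mu}+C\xi.$$

Combining this with (10) and (11) proves (3). ∎

### C.5 Proofs of Corollary 4.1, Lemma 4.1 and Corollary 5.1

*Corollary 4.1.* On the event used in Step 5, put $h=h^*$ in (4) and apply (10) and (11). This gives

$$B(g)\le R_\nu(g)+\Gamma\lambda_\rho(h^*)+\Gamma\hat\Delta_\rho(\mathcal H)+C\xi.$$

Together with (3) and $B(\hat g)\le B(g)$, this proves both bounds, for either choice of $(\Gamma,\varepsilon)$. The last assertion is Lemma 3.1 applied to the empirical distributions. ∎

*Lemma 4.1.* Write $v=\ell(h,h')=\int_0^1\mathbf 1\{v>c\}\,dc$. Lemma B.2(i), applied to the level sets, bounds $\mathbb E_{\hat\nu}v-\mathbb E_\nu v$ uniformly by the last term of the statement.

Next apply Lemma B.4 with $P'=\mu$ and $P=\hat\mu$, and bound its integrand by Lemma B.2(ii). By Lemma B.3, $\|v\|_{\rho,\mu}-\|v\|_{\rho,\hat\mu}$ is uniformly at most the middle term of the statement. Use confidence $\delta/2$ in each application and add the two bounds. ∎

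*Corollary 5.1.* We may assume $d+\log(1/\delta)\le n$, since otherwise the $\Psi$ term equals $1$. Choose $h^*$ with $\lambda_\rho(h^*)\le\lambda_\rho^*+\Psi(\rho,d/n)$. Lemma 3.1 gives $\Delta_\rho(\mathcal H)=0$.

Apply Corollary 4.1 in the form given by Theorem 5.1, with entropy dimension $4d$, and apply Lemma 4.1. Use confidence $\delta/2$ for each. By the assumptions on $M$ and $m$ and by Lemma B.3, every remainder is at most $C\gamma^{-3/2}\Psi(\rho,(d+\log(1/\delta))/n)$. ∎

### C.6 Proofs for Section 6

*Theorem 6.1.* We use Assouad's hypercube method. Choose an admissible pair $(q,u)$ for $\Psi(\rho,d/n)$, on a finite probability space $(\Omega,P)$, with $\mathbb E[qu]\ge\Psi(\rho,d/n)/2$. A finite space suffices: round $u$ down to a fine grid, and replace $q$ by its conditional expectation given the rounded value.

Let $\mathcal X=\{1,\dots,d\}\times\Omega$. The source marginal is the uniform distribution times $P$. The target marginal has density $q$ with respect to it. For $\sigma\in\{\pm1\}^d$, set

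$$h_\sigma(1\mid i,z)=\tfrac12+\tfrac18\sigma_iu(z).$$

Let $\mathcal H$ be the convex hull of these hypotheses. Let $\mathcal G$ consist of all classifiers that depend only on $i$. Since $q$ is an admissible weight, $\Delta_\rho(\mathcal H)=0$, so the $f$-DD is at most $\rho$. When the labels follow $h_\sigma$, the classifier $g_\sigma(i,z)=\mathbf 1\{\sigma_i=1\}$ is Bayes optimal.

Suppose $\sigma$ and $\sigma'$ differ in one coordinate. Using $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$, the relative entropy between their data distributions is at most

$$\frac nd\cdot\frac4{15}\,\mathbb Eu^2\le\frac4{15}.$$

By Pinsker's inequality their total variation distance is less than $1/2$. Thus, for uniform $\sigma$, every learner disagrees with $g_\sigma$ at each fixed input with probability at least $1/4$. The variable

$$Z=\frac{\mathbb E_\nu[u\,\mathbf 1\{\hat g\ne g_\sigma\}]}{\mathbb E[qu]}\in[0,1]$$

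therefore has mean at least $1/4$. It follows that $\Pr(Z\ge1/8)\ge1/7$, and hence that the same holds for some fixed $\sigma$. The excess target error equals $Z\,\mathbb E[qu]/4$, which completes the proof. ∎

*Proposition 6.1.* Put $p=n+2$ and $\mathcal X=\mathbb F_2^p\cup\{z_0,z_1\}$. Let the source be uniform on $\mathbb F_2^p$, and the target uniform on $\{z_0,z_1\}$. For $a\in\mathbb F_2^p$, define $h_a(x)=\langle a,x\rangle$ on the source support, $h_a(z_0)=0$ and $h_a(z_1)=a_1$. Let $\mathcal G$ consist of the two classifiers that vanish outside $z_1$.

Distinct hypotheses disagree with source probability $1/2$ and with target probability at most $1/2$. By Lemma 3.1, the $f$-DD is zero.

Take $a$ uniform. The first basis vector lies in the span of the $n$ labeled inputs with probability at most $2^{n-p}=1/4$. Otherwise $a_1$ is uniform given the data, so the learner errs at $z_1$ with probability $1/2$. Such an error costs $1/2$, while one member of $\mathcal G$ has zero target error. ∎

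*Example 1.* Let $\mu'=(1+x_1)\mu$. The densities of $\mu'$ and $\nu$ with respect to the uniform measure differ only in Fourier degrees $p-1$ and $p$. For $h,h'\in\mathcal H$, put $v=|h-h'|$. The polynomial $v^2$ has degree at most $p-2$, so

$$\mathbb E_\nu v\le(\mathbb E_\nu v^2)^{1/2}=(\mathbb E_{\mu'}v^2)^{1/2}=:a.$$

If $a=0$, there is nothing to check. Otherwise put $q'=1+(v-\mathbb E_{\mu'}v)/a$. Then $q'\ge v/a\ge0$, $\mathbb E_{\mu'}q'=1$ and $\mathbb E_{\mu'}q'^2\le2$.

The weight $q=(1+x_1)q'$ therefore satisfies $\mathbb E_\mu q=1$, $\mathbb E_\mu(q-1)^2\le3$ and $\mathbb E_\mu[qv]\ge a$. Hence $\Delta_3(\mathcal H)=0$ for $\phi(x)=(x-1)^2$, and Lemma 3.1 bounds the $\chi^2$-DD by $3$. ∎
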